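# Exact separations between predictive scientists (A study of timescales and enumerable laws)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa's predictive scientists forecast $t$ values of a possibly non-computable law from $\pi(t)$ observations and $\pi(t)$ bits of advice. His hierarchy theorem separates two timescales whose ratio tends to infinity. We show that an unbounded difference is necessary and sufficient. Our main result determines which separations are witnessed by enumerable laws: a strict inclusion $PRED_\rho\subsetneq PRED_\pi$ has a recursively enumerable witness if and only if $\sum_t2^{-\rho(t)}$ diverges, and one witness serves for all such $\rho$. We also characterise the levels of the hierarchy through finite sets of laws. Uniting the scientists for the finite subsets of a countable set costs at most $(1+\varepsilon)\log\pi$ additional bits, and $o(\log\pi)$ bits do not always suffice.

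*Keywords*: Algorithmic scientific inference, predictive scientists, timescales, recursively enumerable sets, Kolmogorov complexity.

## 1 Introduction

### 1.1 Motivation

Imagine two scientists who receive advice at the same slow pace, except on rare occasions when one of them runs ahead and waits for the other to catch up. Can the first predict something that the second cannot? Can this happen for a phenomenon as simple as the eventual halting of machines?

Costa [8] introduced a model in which these questions make sense. It extends identification in the limit (Gold [11]) to non-computable laws. The class $PRED_\pi$ consists of the sets of laws that one scientist, with one advice sequence, eventually forecasts at the timescale $\pi$. Each such class contains the classical classes $EX$ and $BC$. Costa's hierarchy theorem [8, Propositions 6.1 and 6.2] gives a separation when $\rho\in o(\pi)$, and he applies it to ordinal iterates of the logarithm. The separating laws are built from incompressible sequences.

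For a single law, the closest subject is the compressibility of infinite sequences. Kobayashi [13] proved that, for computable non-decreasing $f$, every recursively enumerable (r.e.) set is computable from some oracle with use $f$ if and only if $\sum_t2^{-f(t)}<\infty$. In the convergent case Chaitin's $\Omega$ can be the oracle (Barmpalias, Fang and Lewis-Pye [3]; see also [2, 10]). This theorem says when some r.e. set lies beyond a given bound, but it does not place that set within a prescribed larger bound. Habart [12] studied the ordering of bounds by the sets they compute. Balcázar, Gavaldà and Hermo [1] and Barmpalias and Lewis-Pye [5] showed how to turn complexity bounds for one sequence into bounds on oracle use.

### 1.2 Notation

A *law* is a total function $\psi:\mathbb N\to\mathbb N$, and $\psi[t]$ is the sequence of its first $t$ values. We identify sets with their characteristic functions, and $\mathcal{RE}$ is the set of all r.e. sets. Finite objects are encoded as numbers, and $\phi_e$ is the function computed by programme $e$. Logarithms are binary, and $\mathrm C(\cdot\mid\cdot)$ is plain conditional Kolmogorov complexity.

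A *timescale* is a computable non-decreasing surjection $\pi:\mathbb N\to\mathbb N$. Thus $\pi(0)=0$ and $\pi$ grows by steps of $0$ or $1$. It is *proper* if it is not the identity, and then $\pi(t)<t$ for all large $t$. We write
$$\pi^+(x)=\pi(x+1),\qquad t^\pi_n=\max\{t:\pi(t)=n\}\ge n .$$
We abbreviate $\{\psi\}\in PRED_\pi$ by $\psi\in PRED_\pi$. Finally, we fix the pairwise disjoint progressions $R_e=\{x:x\equiv2^e\pmod{2^{e+1}}\}$.

### 1.3 Claims

We first determine all inclusions between proper timescales.

**THEOREM 1.1**
For proper timescales $\pi$ and $\rho$, we have $PRED_\pi\subseteq PRED_\rho$ if and only if $\pi\le\rho+O(1)$. Moreover, one binary law $\psi_\pi\in PRED_\pi$ witnesses every failure of this inclusion.

The lower bound here is a standard counting argument (cf. [2, 13]). Our main theorem asks for an enumerable witness, to which that argument does not apply.

**THEOREM 1.2**
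For every timescale $\pi$ there is an r.e. set $A_\pi\in PRED_\pi$ such that, whenever $PRED_\rho\subsetneq PRED_\pi$, the following are equivalent:

1. $A_\pi\notin PRED_\rho$;
2. some subset of $\mathcal{RE}$ belongs to $PRED_\pi\setminus PRED_\rho$;
3. $\sum_t2^{-\rho(t)}=\infty$.

Taking for $\pi$ the identity gives Kobayashi's theorem for timescales. At the other extreme, let $\rho(t)=\log t+\log\log t+O(1)$. Let $\pi$ agree with $\rho$, except that on reaching each value $2^j$ it runs $j$ bits ahead and waits. The times at which the two differ contribute only a finite amount to the series in (3). Nevertheless, an r.e. set separates them.

The third claim shows that a set of laws can escape a level although all its finite subsets belong to a lower one, and it measures how far this can go.

**THEOREM 1.3**
Let $\pi$ and $\rho$ be proper timescales.

(a) Suppose that $\rho(t)\ge\pi(t)+(1+\varepsilon)\log\pi(t)$ for some $\varepsilon>0$ and all large $t$. Then every countable set of laws whose finite subsets are in $PRED_\pi$ is in $PRED_\rho$.

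(b) Suppose that $\rho\le\pi+o(\log\pi)$. Then some countable set of laws whose finite subsets are in $PRED_\pi$ is not in $PRED_\rho$.

Section 2 recalls the model and Section 3 develops the combinatorics of timescales. Section 4 proves Theorems 1.1 and 1.2, and derives hierarchies of every countable length and a non-union theorem. Section 5 proves Theorem 1.3 and characterises Costa's levels.

## 2 Predictive scientists

**DEFINITION 2.1** (Predictive identification, Costa [8])
A scientist is a partial computable function $\mathcal M$. With timescale $\pi$ and advice $\beta\in\{0,1\}^\omega$, it *identifies* the law $\psi$ if, for all large $t$,
$$\phi_{\mathcal M(\psi[\pi(t)],\,\beta[\pi(t)])}[t]=\psi[t].$$
A set $S$ of laws is in $PRED_\pi$ if one scientist, with one advice, identifies all its members. For a class $\mathcal F$ of timescales, $PRED_{\mathcal F}=\bigcup_{\pi\in\mathcal F}PRED_\pi$.

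A *$\pi$-decoder* for $\psi$ with advice $\beta$ is a programme $\Phi$ such that $\Phi(t,\beta[\pi(t)])=\psi[t]$ for all $t$. The next two propositions translate between scientists and decoders. The first iterates forecasts as in [8, Section 5], and the second is Gold's identification by enumeration.

**PROPOSITION 2.2**
If $\pi$ is proper and $S\in PRED_\pi$ with advice $\beta$, then every $\psi\in S$ has a $\pi$-decoder with advice $\beta$. In particular, $S$ is countable.

PROOF. Choose $t_0$ beyond which the forecasts for $\psi$ are correct and $\pi(t)<t$. The decoder stores $\psi[t_0]$. For $t>t_0$, it recursively computes $\psi[\pi(t)]$, which requires only a prefix of $\beta[\pi(t)]$, and then runs the scientist's forecast. ∎

**PROPOSITION 2.3**
Let $\psi_1,\psi_2,\dots$ be a finite or infinite sequence of laws and let $c$ be a constant. Suppose that a programme, given $t$ and $\beta[\pi(t)+c]$, outputs a finite list whose $i$th entry, for each fixed $i$, is $\psi_i[t]$ for all large $t$. Then $\{\psi_1,\psi_2,\dots\}\in PRED_\pi$.

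PROOF. The scientist stores $\beta[c]$ and takes the rest of $\beta$ as advice. On data of length $n$, it computes the list for $t=t_n^\pi$ and outputs a programme tabulating the first entry that extends the data. If $i$ is the least index of the observed law, the entries before the $i$th eventually contradict the data, while the $i$th is eventually correct. ∎

## 3 Timescales

### 3.1 Families of timescales

Costa [8, Definition 3.4] defines classes $\log^{(\alpha)}$ as follows. The class $\log^{(0)}$ contains all timescales. The class $\log^{(\alpha+1)}$ contains those that are $O(\log\tau)$ for some $\tau\in\log^{(\alpha)}$. At limit ordinals one takes intersections. He then puts $PRED_\alpha=PRED_{\log^{(\alpha)}}$. For finite $k\ge1$, the class $\log^{(k)}$ consists of the timescales in $O(\log^{[k]}t)$, where $\log^{[k]}$ is the $k$-fold iterate of the logarithm.

**PROPOSITION 3.1** (Smoothing)
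If $f:\mathbb N\to\mathbb N$ is computable, non-decreasing, unbounded and $o(t)$, there is a timescale $\hat f$ with $f(t)-O(1)\le\hat f(t)\le f(2t)$ for all large $t$.

PROOF. Put $F(t)=\max_{s\ge t}(f(s)-s+t)$. Fix $s_0$ such that $f(s)\le s/2$ for $s\ge s_0$. The terms with $s>\max(2t,s_0)$ are negative. Hence $F$ is computable and $f(t)\le F(t)\le f(2t)$ for $t\ge s_0$. Since $F(t)=\max(f(t),F(t+1)-1)$, the steps of $F$ are $0$ or $1$. Take $\hat f=F-F(0)$. ∎

**PROPOSITION 3.2**
For every $\alpha\ge\omega$, $\log^{(\alpha)}=\log^{(\omega)}$.

PROOF. Let $\tau\in\log^{(\omega)}$. Since $\tau=O(\log^{[k+2]}t)$, the function $f=2^\tau$ is $O(\log^{[k]}t)$, for every $k\geq 1$. Thus $\hat f\in\log^{(\omega)}$ and $\tau=O(\log\hat f)$, so $\tau\in\log^{(\omega+1)}$. The reverse inclusion is clear, and induction on $\alpha$ finishes the proof. ∎

The transfinite part of Costa's chain must therefore be read with the particular generators $\log^*,\ \log\circ\log^*,\dots$ that he also mentions. Proposition 4.4 will give strict chains of every countable length.

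### 3.2 The load of a word

A *word* is a finite sequence of distinct natural numbers, called its letters. We think of it as the order in which numbers enter an r.e. set.

**DEFINITION 3.3** (Load)
Let $p:\mathbb N\to\mathbb N$. The $p$-load of the empty word is $0$, and $L_p(wx)$ is the least integer multiple of $2^{-p(x)}$ that is strictly greater than $L_p(w)$.

This is the least-effort strategy for building an oracle, used by Yu and Ding [15] and by Barmpalias and Lewis [4]. The rounding map associated with $x$ is non-decreasing, raises its argument by at most $2^{-p(x)}$, and commutes with translations by multiples of $2^{-p(x)}$. This gives two properties.

**(L1)** Deleting letters does not increase the load. The load of a word is at least each of the numbers $2^{-p(x)}$, for $x$ among its letters, and at most their sum.

**(L2)** Let $a$ be an integer multiple of $2^{-p(x)}$ for every letter $x$ of $v$. If $L_p(w)\le a$, then $L_p(wv)\le a+L_p(v)$. The same holds with both inequalities reversed.

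**PROPOSITION 3.4** (Small load gives a scientist)
Suppose that $A$ has a computable enumeration without repetitions, all of whose initial words have $\pi^+$-load less than $1$. Then $A\in PRED_\pi$.

PROOF. We may assume that $A$ is infinite. The loads increase strictly to a real $c\le1$. Let $\beta$ be the non-terminating binary expansion of $c$. From $\beta[n]$ we obtain the greatest multiple $a$ of $2^{-n}$ strictly below $c$.

Run the enumeration until the load is at least $a$. No $x$ with $\pi^+(x)\le n$ can enter later, since it would make the load a multiple of $2^{-n}$ strictly between $a$ and $c$. For $n=\pi(t)$ this computes $A[t]$, and Proposition 2.3 applies. ∎

The next bound shows that least effort cannot be beaten by any advice, approximable or not.

**PROPOSITION 3.5** (Counting)
Let $r:\mathbb N\to\mathbb N$ and $w=x_1\dots x_m$. Suppose that $\sigma_0,\dots,\sigma_m\in\{0,1\}^\omega$ satisfy
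$$\sigma_i[r(x_l)]\ne\sigma_j[r(x_l)]\quad\text{whenever }i<l\le j.$$
Then $L_r(w)<1$.

PROOF. We prove by induction on $m$ that, if $n\le r(x_l)$ for all $l$, there are more than $2^nL_r(w)$ distinct prefixes $\sigma_i[n]$. The case $n=0$ is the proposition.

The claim is clear for $m=0$. Otherwise write $w=w'x_lw''$, where $q=r(x_l)$ is minimal. Let $a'$ and $a''$ count the prefixes of length $q$ of $\sigma_0,\dots,\sigma_{l-1}$ and of $\sigma_l,\dots,\sigma_m$, respectively. These two sets of prefixes are disjoint.

By induction, $L_r(w')<a'2^{-q}$ and $L_r(w'')<a''2^{-q}$. Hence $L_r(w'x_l)\le a'2^{-q}$, and (L2) gives $L_r(w)<(a'+a'')2^{-q}$. For $n\le q$, there are at least $2^{n-q}(a'+a'')$ prefixes of length $n$, which proves the claim. ∎

We now show that a few letters on which two timescales differ can make their loads arbitrarily far apart. Amplifying a small discrepancy by repeated rounding is the idea of [15, 4] (see also [3]). Here each letter is available only once, and the discrepancy has to be paid for within the smaller load.

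**PROPOSITION 3.6** (Amplification)
Let $r:\mathbb N\to\mathbb N$ be non-decreasing and unbounded, and let $p\ge r$. Let $R\subseteq\mathbb N$ be such that $p-r$ is unbounded on $R$ and $\sum_{x\in R}2^{-r(x)}=\infty$. For all $k,q,N\in\mathbb N$ there is a word $w$, with letters in $R$ and greater than $N$, such that
$$L_p(w)<2^{-q}\qquad\text{and}\qquad L_r(w)\ge k2^{-q}.$$

PROOF. We use induction on $k$, for all $q$ and $N$ at once. For $k=0$ take the empty word.

Assume the statement for $k$. Choose $y\in R$ with $y>N$, $r(y)>q$ and $2^{p(y)-r(y)}\ge2(k+1)$. Put $\eta=2^{-p(y)}$, so that $2\eta<2^{-q}$. Next choose consecutive elements $x_1<\dots<x_m$ of $R$, greater than $y$, such that $r(x_1)\ge p(y)$ and the numbers $b_i=2^{-r(x_i)}$ satisfy
$$b_1+\dots+b_m=2^{-q}-2\eta .$$
The partial sums reach this target because the series diverges. They cannot jump over it, because both the target and $b_1+\dots+b_{i-1}$ are multiples of $b_i$.

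The induction hypothesis gives words $v_1,\dots,v_m$, on pairwise disjoint sets of letters of $R$ greater than $x_m$, with $L_p(v_i)<b_i$ and $L_r(v_i)\ge kb_i$. Since $b_i$ is a multiple of $2^{-p(x_i)}$, appending $x_i$ gives
$$L_p(v_ix_i)\le b_i,\qquad L_r(v_ix_i)\ge(k+1)b_i .$$

Let $w=y\,v_1x_1\cdots v_mx_m$. The numbers $\eta,2^{-r(y)},b_1,\dots,b_{i-1}$ are multiples of $b_i$. In turn, $b_i$ is a multiple of $2^{-r(x)}$ and of $2^{-p(x)}$ for every letter $x$ of $v_ix_i$. We may therefore apply (L2) block by block:
$$L_p(w)\le\eta+(2^{-q}-2\eta)<2^{-q},$$
$$L_r(w)\ge2^{-r(y)}+(k+1)(2^{-q}-2\eta)\ge(k+1)2^{-q}.\qquad∎$$

## 4 The exact hierarchy of predictive scientists

### 4.1 Arbitrary laws

PROOF OF THEOREM 1.1. Suppose that $\pi\le\rho+c$ and that $\mathcal M$ and $\beta$ witness $S\in PRED_\pi$. A new scientist stores $\beta[c]$ and takes the rest of $\beta$ as advice. On data $\psi[n]$, it computes $\psi[s]$ successively for $s=n+1,\dots,t_n^\rho$ from the forecasts $\mathcal M(\psi[\pi(s)],\beta[\pi(s)])$, and tabulates the result. For $\psi\in S$ and large $n$ these forecasts are correct. Their inputs are available, because $\pi(s)<s$ and $\pi(s)\le n+c$. Thus $S\in PRED_\rho$.

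For the converse, take independent fair bits $Z(1),Z(2),\dots$, put $Z(0)=0$, and let $\psi_\pi(x)=Z(\pi(x+1))$. By Proposition 2.3, $\psi_\pi\in PRED_\pi$. The prefix $\psi_\pi[t]$ is uniformly distributed over $2^{\pi(t)}$ values. Hence a fixed programme is a $\rho$-decoder for $\psi_\pi$, with some advice, with probability at most $\inf_t2^{\rho(t)-\pi(t)}$. This is $0$ when $\pi-\rho$ is unbounded above. There are countably many programmes and timescales, so almost every $Z$ works, by Proposition 2.2. ∎

Consequently, for classes $\mathcal F,\mathcal G$ of proper timescales, $PRED_{\mathcal G}\not\subseteq PRED_{\mathcal F}$ if and only if some $g\in\mathcal G$ has $g-f$ unbounded above for every $f\in\mathcal F$. This replaces the hypothesis $f\in o(g)$ of [8, Proposition 6.1].

### 4.2 Enumerable laws

The convergent case follows from the known argument with $\Omega$ [2, 3, 10]. We include it to check that a single scientist suffices.

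**PROPOSITION 4.1**
If $\sum_t2^{-\rho(t)}<\infty$, then $\mathcal{RE}\in PRED_\rho$.

PROOF. The real $\Omega$ is Martin-Löf random and is the limit of a computable increasing sequence of rationals $\Omega_s$. By Solovay's criterion [9], it lies in only finitely many terms of any effective sequence of cylinders of finite total measure. From $\Omega[n]$ compute the least $s(n)\ge n$ such that $\Omega_{s(n)}[n]=\Omega[n]$. This agreement persists at later stages.

Fix the $e$th r.e. set $W_e$. When $x$ enters $W_e$ at stage $s$, list the cylinder of $\Omega_s[\rho(x+1)]$. Only finitely many of these cylinders contain $\Omega$. So all but finitely many $x\in W_e$ enter before stage $s(\rho(x+1))$. It follows that $W_{e,s(\rho(t))}[t]=W_e[t]$ for all large $t$. Apply Proposition 2.3 to the list of these approximations for $e\le t$. ∎

**PROPOSITION 4.2** (Diagonalisation under a load constraint)
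For every computable $p:\mathbb N\to\mathbb N$ there is an r.e. set $A$ with the following properties.

(a) $A$ has a computable enumeration without repetitions whose initial words have $p$-load less than $1$.

(b) $A\notin PRED_\rho$ for every timescale $\rho$ such that $\sum_t2^{-\rho(t)}=\infty$, $\rho^+\le p$, and $p-\rho^+$ is unbounded on every $R_e$.

PROOF. Let $(r_e,\Phi_e)_{e\in\mathbb N}$ effectively list all pairs of a partial computable function and a programme. We enumerate $A$ by calling $\mathrm{Run}(0,0)$, described in Figure 1. Calls are dovetailed, so only finitely many have started at any moment.

> **Procedure** $\mathrm{Run}(e,q)$
>
> 1. Start $\mathrm{Run}(e+1,q+1)$ in parallel. Search for a word $w=x_1\dots x_m$ of elements of $R_e\cap\operatorname{dom}r_e$, not yet in $A$, with $L_p(w)<2^{-q-1}$ and $L_{r_e}(w)\ge1$.
> 2. When $w$ is found, abort the subcall and its descendants. Start $\mathrm{Run}(e+1,P)$ in parallel, where $P=\max_lp(x_l)$.
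> 3. For $j=0,\dots,m$ in turn, wait for a binary string $\sigma_j$ of length $\max_l r_e(x_l)$ such that, for every $l$, the computation $\Phi_e(x_l+1,\sigma_j[r_e(x_l)])$ halts with last entry $1$ if $l\le j$ and $0$ if $l>j$. Then, if $j<m$, put $x_{j+1}$ into $A$.
>
> FIGURE 1. The subcall started in step 2 keeps running even if step 3 ends.

At most one call with a given first argument $e$ is alive at any moment, and only such calls use elements of $R_e$. So no number is enumerated twice.

(a) Fix a moment of the construction. We show that the word $u$ enumerated so far by a call $\mathrm{Run}(e,q)$ and its descendants satisfies $L_p(u)<2^{-q}$. We argue by induction from the leaves of the finite tree of calls.

Write $u=u'u''$, where $u'$ comes from the first subcall. Then $L_p(u')<2^{-q-1}$, and we are done if step 2 has not been reached. Otherwise
$$u''=v_0x_1v_1\cdots x_jv_j,$$
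where $v_0\cdots v_j$ comes from the second subcall. By induction and (L1), each $v_i$ has load less than $2^{-P}$, and its letters satisfy $p(x)>P$. Likewise, $p(x_l)>q+1$ for every $l$.

Put $c_i=L_p(x_1\dots x_i)$, which is a multiple of $2^{-P}$. Suppose that the prefix of $u''$ preceding $v_i$ has load $c_i$, as it does for $i=0$. By (L2), after $v_i$ the load lies in $[c_i,c_i+2^{-P})$. Since $p(x_{i+1})\le P$, the letter $x_{i+1}$ rounds every point of this interval to $c_{i+1}$. Induction on $i$ now gives
$$L_p(u'')<c_j+2^{-P}\le2^{-q-1},$$
the last inequality because $c_j<2^{-q-1}$ and both are multiples of $2^{-P}$. By (L2), $L_p(u)\le2^{-q-1}+L_p(u'')<2^{-q}$. The call $\mathrm{Run}(0,0)$ gives (a).

(b) Such a $\rho$ is proper, since its series diverges. If $A\in PRED_\rho$, Proposition 2.2 gives a $\rho$-decoder $\Phi$ for $A$ with some advice $\beta$. Choose $e$ with $(r_e,\Phi_e)=(\rho^+,\Phi)$.

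Every call replaces its subcall at most once. By induction on $e$, some call $\mathrm{Run}(e,q)$ is never aborted. Since $\rho$ is non-decreasing and $R_e$ is an arithmetic progression, $\sum_{x\in R_e}2^{-\rho^+(x)}=\infty$. Proposition 3.6, with $q+1$ in place of $q$ and $k=2^{q+1}$, shows that the search in step 1 succeeds.

If the $j$th wait in step 3 lasted forever, the letters of $w$ belonging to $A$ would be exactly $x_1,\dots,x_j$. A prefix of $\beta$ would then end that wait. Hence all of $\sigma_0,\dots,\sigma_m$ are found.

For $i<l\le j$, the strings $\sigma_i$ and $\sigma_j$ give different answers about $x_l$, so their prefixes of length $\rho^+(x_l)$ differ. After padding the strings with zeros, Proposition 3.5 yields $L_{\rho^+}(w)<1$. This contradicts the choice of $w$. ∎

PROOF OF THEOREM 1.2. Let $A_\pi$ be the set given by Proposition 4.2 for $p=\pi^+$. By Proposition 3.4, $A_\pi\in PRED_\pi$. Thus (1) implies (2). By Proposition 4.1, (2) implies (3).

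Assume (3). Then $\rho\le\pi+c$ for some $c\in\mathbb N$, and $\pi-\rho$ is unbounded above. For proper $\pi$ this follows from the strict inclusion and Theorem 1.1. For the identity it follows from (3).

Put $\rho'=\max(\rho-c,0)$. This is a timescale with divergent series and $\rho'\le\pi$, and $PRED_{\rho'}=PRED_\rho$ by Theorem 1.1. The function $\pi^+-(\rho')^+$ is unbounded and changes by at most $1$ at each step, so it is unbounded on every $R_e$. Proposition 4.2(b) gives (1). ∎

### 4.3 Unions and long chains

The class $EX$ is not closed under union [7]. For predictive scientists, two enumerable laws suffice to show the same, and one of them may need arbitrarily little advice.

**PROPOSITION 4.3** (Non-union)
If $\sum_t2^{-\rho(t)}=\infty$, then for every timescale $\tau$ there are r.e. sets $A'\in PRED_\rho$ and $A''\in PRED_\tau$ with $\{A',A''\}\notin PRED_\rho$. If the series converges, there is no such pair.

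PROOF. Choose a computable set $Y$ that meets every $R_e$ infinitely often and satisfies $\sum_{y\in Y}2^{-\tau^+(y)}<1$. Let $p(x)=\rho^+(x)+x$ on $Y$ and $p(x)=\rho^+(x)$ elsewhere. Proposition 4.2 gives $A\notin PRED_\rho$.

Put $A'=A\setminus Y$ and $A''=A\cap Y$. By (L1) and Proposition 3.4, $A'\in PRED_\rho$ and $A''\in PRED_\tau$. If the pair were in $PRED_\rho$, Proposition 2.2 would give $\rho$-decoders with a common advice. Together they would decode $A$, contradicting Proposition 2.3. The last assertion follows from Proposition 4.1. ∎

**PROPOSITION 4.4** (Long chains)
For finite $k\ge1$, an r.e. set separates $PRED_k$ from $PRED_{k+1}$. Moreover, every countable linear order is realised by a strict chain of classes $PRED_{\mathcal F}\subseteq PRED_\omega$, where each $\mathcal F$ is closed under $O(\cdot)$ within the timescales and every separation has an r.e. witness.

PROOF. For the first assertion, take $A_\pi$ with $\pi=\log^{[k]}t+O(1)$. Every $\rho\in\log^{(k+1)}$ is $o(\pi)$ and has divergent series, so Theorems 1.1 and 1.2 apply.

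For the second, let $\tau=\log^*\in\log^{(\omega)}$. For rational $a\in(0,1)$, the function $\tau_a=\lfloor\tau^a\rfloor$ is a timescale. Let $\mathcal F_a$ consist of the timescales in $O(\tau_a)$. For $a<b$, the same argument puts $A_{\tau_b}$ in $PRED_{\mathcal F_b}\setminus PRED_{\mathcal F_a}$. Every countable linear order embeds in these rationals. ∎

In particular, there are descending hierarchies of every countable ordinal length. Longer ones are impossible, since each strict step discards one of the countably many classes $PRED_\pi$.

## 5 Characterisation of the levels

Throughout this section $\pi$ is proper and $t_n=t_n^\pi$.

### 5.1 Uniting scientists

Consider the following condition on a set $S$ of laws:
$$\mathrm C(\psi_1[t],\dots,\psi_k[t]\mid t)\le\pi(t)+O(1)\quad\text{for all }k\text{ and all }\psi_1,\dots,\psi_k\in S,\tag{$*$}$$
where the constant may depend on the laws. By Proposition 2.2, it holds if all finite subsets of $S$ are in $PRED_\pi$. Theorem 1.3(a) therefore follows from the next proposition. The allocation in its proof is a simple form of the layered Kraft–Chaitin method of [5].

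**PROPOSITION 5.1**
If $S$ is countable and satisfies $(*)$, and $\rho(t)\ge\pi(t)+(1+\varepsilon)\log\pi(t)$ for some $\varepsilon>0$ and all large $t$, then $S\in PRED_\rho$.

PROOF. We may take $\varepsilon$ rational and $S=\{\psi_1,\psi_2,\dots\}$, with repetitions allowed. Put
$$u(n)=n+\lceil(1+\varepsilon)\log(n+1)\rceil,\qquad a_n^k=(\psi_1[t_n],\dots,\psi_k[t_n]).$$
Call an object $a$ *$n$-simple* if $\mathrm C(a\mid n)\le n+\log\log(n+4)$. For each $k$, the tuple $a_n^k$ is $n$-simple for all large $n$.

A *schedule* is a function $\kappa$ with $\kappa(0)=0$ and $\kappa(n)=\kappa(n-1)$, except that it may increase by $1$ at arguments of the form $2^{2^j}$. Define a tree whose level $T_n$ consists of the pairs $(\kappa,a)$ such that:

- $\kappa$ is a schedule on $\{0,\dots,n\}$;
- $a$ is a $\kappa(n)$-tuple of sequences of length $t_n$;
- for each $m\le n$ with $\kappa(m)>0$, the first $\kappa(m)$ components of $a$, cut to length $t_m$, form an $m$-simple tuple.

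Parents are obtained by restriction. The tree is r.e., and a sufficiently slow unbounded schedule $\kappa^*$ gives a path with tuples $a_n^{\kappa^*(n)}$. There are $O(\log n)$ schedules on $\{0,\dots,n\}$ and $O(2^n\log n)$ objects that are $n$-simple. Hence we can fix $c$ with
$$\sum_n|T_n|\,2^{-u(n)-c}<1 .$$

Enumerate the tree, parents first. A node of level $n$ will own some binary strings of length $u(n)+c$, its *cells*, and it requests one when it appears. The root is served with any unowned string of length $c$. Any other node is served with an unowned string extending a cell of its parent. If there is none, the parent first requests a new cell.

A node makes a further request only when its existing cells are covered by those of its children. So, after each appearance has been dealt with, the measure $\mu(v)$ of the cells of a node $v\in T_n$ satisfies
$$\mu(v)\le2^{-u(n)-c}+\sum_{v'\text{ child of }v}\mu(v').$$
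Summing over the tree gives $\mu(\text{root})<1$. The root can therefore always be served, and the allocation never fails.

By König's lemma there is a $\beta$ such that, for every $n$, the string $\beta[u(n)+c]$ is a cell of the $n$th node of our path. Given that string, we wait for its owner and read off $a_n^{\kappa^*(n)}$. Take $n=\pi(t)$ and cut the components to length $t$. Since $u(\pi(t))\le\rho(t)+O(1)$, Proposition 2.3 applies. ∎

**PROPOSITION 5.2** (The levels and their intersection)

(a) For $\alpha\ge1$, $S\in PRED_\alpha$ if and only if $S$ is countable and satisfies $(*)$ for some $\pi\in\log^{(\alpha)}$.

(b) $S$ belongs to every $PRED_\rho$ if and only if $S$ is countable and each of its members belongs to every $PRED_\rho$.

PROOF. Necessity follows from Proposition 2.2. For sufficiency in (a), apply Proposition 5.1 with $\rho=\widehat{2\pi}$, which is in $\log^{(\alpha)}$ by Propositions 3.1 and 3.2. For (b), given $\rho$, put $\pi=\lfloor\rho/2\rfloor$. Any $k$ members of $S$ have $\lfloor\pi/k\rfloor$-decoders. Concatenating their advice prefixes gives $(*)$, and Proposition 5.1 applies. ∎

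The binary laws occurring in (b) are the anti-complex sets of Franklin, Greenberg, Stephan and Wu [10].

### 5.2 A logarithmic overhead is necessary

We use two known ideas. An oracle computation with bounded overhead yields a betting strategy with a minimum stake (Barmpalias, Lewis-Pye and Teutsch [6]). A random walk conditioned to stay positive can be generated by a fair coin and a hidden register (the discrete form of Pitman's theorem [14]). We combine infinitely many such walks, arranging that the profit from the first $k-1$ is too small to finance useful bets on the others.

PROOF OF THEOREM 1.3(b). Put $g(n)=\max(\{0\}\cup\{\rho(t_m)-m:m\le n\})$. This function is computable, non-decreasing and $o(\log n)$.

*Step 1: parameters.* Let $\ell(n)=\lceil\log(n+2)\rceil^2$. For $k\ge1$ we define computable sets $D_k\subseteq R_k$ by recursion, writing $m_k(n)=|D_k\cap[0,n)|$. Put
$$h_k(n)=8k^2\,\ell(n)\,2^{g(n+1)}\prod_{1\le i<k}(1+m_i(n)),$$
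and let $n\in R_k$ belong to $D_k$ exactly when $m_k(n)<h_k(4n)^4$.

The function $h_k(n)$ is non-decreasing in both variables, and $m_k(n)\le h_k(4n)^4$. By induction, $h_k(n)$ and $m_k(n)$ are $n^{o(1)}$ for each $k$. Moreover,
$$m_k(n)\ge h_k(2n)^4\quad\text{for all large }n.\tag{1}$$
Indeed, a failure at $n$ puts all of $R_k\cap[n/2,n)$ into $D_k$, which is impossible for large $n$.

*Step 2: the laws.* Positive integers $J_k$ will be chosen in Step 3. Take fair signs $Z(n)\in\{-1,+1\}$ and uniform numbers $H_k\in\{0,\dots,J_k-1\}$, all independent. Register $k$ initially contains $H_k$.

Define signs $X(n)$ as follows. Outside $\bigcup_kD_k$, put $X(n)=Z(n)$. If $n\in D_k$ and register $k$ contains $H$, put $X(n)=+1$ when $H=0$ and $X(n)=Z(n)$ otherwise. Then replace $H$ by $\max(H+Z(n),0)$. Let
$$y_n^0=X[n],\qquad y_n^k=\bigl(H_k,\ Z|_{D_k\cap[0,n)}\bigr)\quad(k\ge1),$$
and let $S=\{\psi_0,\psi_1,\dots\}$, where $\psi_k(x)=y^k_{\pi(x+1)}$.

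Consider the advice that equals $Z$ on $D_1\cup\dots\cup D_k$ and $X$ elsewhere. With $H_1,\dots,H_k$ stored, its first $n$ signs compute $y_n^0,\dots,y_n^k$. By Proposition 2.3, every finite subset of $S$ is in $PRED_\pi$.

If $S\in PRED_\rho$, Proposition 2.2 gives one advice $\beta$ and programmes $\Phi_k$ such that
$$\Phi_k(n,\beta[n+g(n)])=y_n^k\quad\text{for all }k\text{ and }n.\tag{2}$$
We show that this has probability $0$.

*Step 3: the hidden registers.* Put $B_k(n)=J_k+\sum_{i\in D_k,\,i<n}X(i)$. Exactly $B_k(n)$ values of $y_n^k$ are compatible with $X[n]$, and they leave the register with contents $0,\dots,B_k(n)-1$, one each. This follows by induction. The output $-1$ eliminates content $0$ and lowers the others. The output $+1$ raises every content and also allows content $0$ to stay.

The registers are independent. Hence, given $X[n]$, the value $y_n^k$ is uniform over $B_k(n)\ge1$ possibilities, and
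$$\Pr(X(n)=\pm1\mid X[n])=\frac{B_k(n)\pm1}{2B_k(n)}\qquad(n\in D_k).\tag{3}$$
In particular, $1/B_k(n)$ is a supermartingale.

By (3), a positive path of $m$ steps from $J_k$ to $b$ has probability $2^{-m}b/J_k$. So $J_k\,\mathbb E[1/B_k(n)]$ is the probability that a simple random walk started at $J_k$ stays positive for $m=m_k(n)$ steps. By the reflection principle, this is the probability that a sum of $m$ fair signs lies in $(-J_k,J_k]$. That interval contains $J_k$ integers of the right parity, each of probability at most $m^{-1/2}$. The maximal inequality for non-negative supermartingales now gives
$$\Pr\bigl(\exists n'\in[n,2n]:B_k(n')<h_k(n')\bigr)\le h_k(2n)\min\bigl(J_k^{-1},m_k(n)^{-1/2}\bigr).$$

For $n=2^j$ with $j$ large, (1) bounds the right side by $j^{-2}$, independently of $J_k$. For each fixed $j$, it tends to $0$ as $J_k\to\infty$. We can therefore choose $J_k\ge h_k(0)$ such that
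$$\Pr\bigl(\exists n:B_k(n)<h_k(n)\bigr)\le2^{-k}.\tag{4}$$

*Step 4: few advice strings compute $X$.* Fix a programme $\Phi_0$. For a string $w$ of $n$ signs, let $Q(w)$ be the set of $\sigma\in\{0,1\}^{n+g(n)}$ such that $\Phi_0(m,\sigma[m+g(m)])=w[m]$ for all $m\le n$. Put $W(w)=2^{-g(n)}|Q(w)|$. Then $W\le1$ at the empty string, and
$$W(w{+})+W(w{-})\le2W(w).$$
The three values of $W$ here are integer multiples of $2^{-g(n+1)}$.

Fix $k\ge2$ and consider the process
$$V_n=\Bigl(W(X[n])\prod_{1\le i<k}\frac{J_i}{B_i(n)}\Bigr)^{1/2}.$$
Stop it as soon as $V_n\ge k$, or $B_i(n)<h_i(n)$ for some $i\ge k$. Before stopping, since $B_i(n)/J_i\le1+m_i(n)$, the integer $U=2^{g(n+1)}W(X[n])$ satisfies
$$|Q(X[n])|\le U\le\frac{h_k(n)}{8\ell(n)}\le\frac{B_i(n)}{8\ell(n)}\qquad\text{for all }i\ge k.\tag{5}$$

We claim that the stopped process is a supermartingale. If $n$ lies in no $D_i$, the next sign is fair. If $n\in D_i$ with $i<k$, the probabilities in (3) cancel the change of $B_i$. In both cases $\mathbb E[V_{n+1}^2\mid X[n]]\le V_n^2$, and Jensen's inequality applies.

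Now let $n\in D_i$ with $i\ge k$. If $U=0$, then $V_{n+1}=0$. Otherwise write $W(X[n]{+})=(1+f)W(X[n])$, where $f\in[-1,1]$ is a multiple of $1/U$, and put $\delta=1/B_i(n)$. By (3),
$$\frac{\mathbb E[V_{n+1}\mid X[n]]}{V_n}\le\frac{\sqrt{1+f}+\sqrt{1-f}}2+\delta\,\frac{\sqrt{1+f}-\sqrt{1-f}}2 .$$
For $f\le0$ the right side is at most $1$. For $f>0$ it is at most $1-f^2/8+\delta f$. This too is at most $1$, because $f\ge1/U\ge8\delta$ by (5). The claim is proved.

Let $G_k$ be the event that the process never stops. Since $V_0\le1$, the maximal inequality and (4) give
$$\Pr(G_k)\ge1-1/k-2^{1-k}.$$

*Step 5: conclusion.* Fix also a programme $\Phi_k$. Suppose that $G_k$ occurs and that one advice satisfies (2) for the indices $0$ and $k$. Then, for every $n$,
$$y_n^k\in\{\Phi_k(n,\sigma):\sigma\in Q(X[n])\}\quad\text{and}\quad|Q(X[n])|\le\frac{B_k(n)}{8\ell(n)}.$$
Given $X[n]$, the value $y_n^k$ is uniform over $B_k(n)$ possibilities. So the displayed event has probability at most $1/(8\ell(n))$, which tends to $0$.

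Take the union over the countably many programmes $\Phi_k$. It follows that (2), with our fixed $\Phi_0$, can be satisfied with probability at most $1/k+2^{1-k}$. As $k$ is arbitrary, this probability is $0$. A final countable union over $\Phi_0$ shows that almost surely $S\notin PRED_\rho$. ∎

## 6 Conclusions

### 6.1 What a timescale measures

A proper timescale is determined, up to an additive constant, by the laws it allows a scientist to predict. When $\sum_t2^{-\rho(t)}$ diverges, every unbounded improvement of $\rho$, however rare, makes a new enumerable law predictable. When the series converges, one scientist already predicts all enumerable laws. For countable sets of laws, the finite subsets determine the required advice up to a logarithmic term, and the order of that term cannot be reduced.

### 6.2 Future work

Theorem 1.3 does not determine the best coefficient of $\log\pi$. In particular, we do not know whether $\varepsilon\log\pi$ suffices for every $\varepsilon>0$. Theorem 1.2 covers all strict inclusions. It remains to find an equally explicit criterion for an r.e. set to separate two incomparable classes.

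## References

[1] J. L. Balcázar, R. Gavaldà and M. Hermo. Compressibility of infinite binary sequences. In *Complexity, Logic, and Recursion Theory*, A. Sorbi, ed. Marcel Dekker, 1997.

[2] G. Barmpalias and R. G. Downey. Kobayashi compressibility. *Theoretical Computer Science*, **675**, 2017. arXiv:1608.00692.

[3] G. Barmpalias, N. Fang and A. Lewis-Pye. Optimal asymptotic bounds on the oracle use in computations from Chaitin's Omega. *Journal of Computer and System Sciences*, **82**, 2016. arXiv:1602.03208.

[4] G. Barmpalias and A. E. M. Lewis. A c.e. real that cannot be sw-computed by any Ω number. *Notre Dame Journal of Formal Logic*, **47**, 2006.

[5] G. Barmpalias and A. Lewis-Pye. Compression of data streams down to their information content. *IEEE Transactions on Information Theory*, **65**, 2019. arXiv:1710.02092.

[6] G. Barmpalias, A. Lewis-Pye and J. Teutsch. Lower bounds on the redundancy in computations from random oracles via betting strategies with restricted wagers. *Information and Computation*, **251**, 2016. arXiv:1602.07113.

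[7] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, **28**, 1975.

[8] J. F. Costa. Incomputability at the foundations of physics (A study in the philosophy of science). *Journal of Logic and Computation*, **23**, 2013.

[9] R. G. Downey and D. R. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[10] J. N. Y. Franklin, N. Greenberg, F. Stephan and G. Wu. Anti-complex sets and reducibilities with tiny use. *Journal of Symbolic Logic*, **78**, 2013. arXiv:1110.0304.

[11] E. M. Gold. Language identification in the limit. *Information and Control*, **10**, 1967.

[12] K. Habart. Bounds in weak truth-table reducibility. *Notre Dame Journal of Formal Logic*, **32**, 1991.

[13] K. Kobayashi. On compressibility of infinite sequences. Technical Report C-34, *Research Reports on Information Sciences*, 1981.

[14] J. W. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability*, **7**, 1975.

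[15] L. Yu and D. Ding. There is no SW-complete c.e. real. *Journal of Symbolic Logic*, **69**, 2004.
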